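# A Lower Bound for Phase I of Karmarkar's Algorithm When an Interior Solution Is Nearby

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Phase I of Karmarkar's algorithm seeks a positive solution of $Ax=b$ in $\mathbf R^n$ by starting at $e=(1,\dots,1)^T$ and minimizing one artificial variable. Lustig suggested that its iteration count is governed by the distance from $e$ to a solution. We show that, with Karmarkar's step length, the count has no bound polynomial in $n$ and this distance.

For each $0<\delta<1/2$ and all large $n$, we construct a system with a solution $e\le x^*\le n^2e$ on which the artificial variable stays above $4/5$, and never blocks, for $2^{n^{\delta/13}}$ iterations. This holds in exact arithmetic for all steps that keep the iterates positive and measure between $n^{-1/2+\delta}$ and $n^{1/2-\delta}$ radii of the inscribed sphere. The exponent $-1/2$ is sharp. The coefficients are rational but very long, so the bound is not superpolynomial in the bit length of the input.

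Keywords: Linear Programming; Karmarkar's algorithm; Phase I; Condition Numbers; Lower Bounds

## Section 0: Introduction

Karmarkar's algorithm [8] needs an interior point before it can start. In one of its earliest implementations, Lustig [9] obtained this point by running a standard-form version of the algorithm, called **NPA**, on a problem with one artificial variable $\lambda$. Phase I ends when $\lambda$ is the blocking variable in the ratio test. Lustig argued heuristically that this happens soon whenever an interior point exists, after a number of iterations determined by the distance from $e$ to a solution.

Later theory makes this plausible. Suppose some solution satisfies $R^{-1}e\le x^*\le Re$. Path-following methods then find a positive solution in a number of iterations polynomial in $n$ and $\ln R$, for arbitrary real data (see Vavasis and Ye [12], and Renegar [11] for the general theory). This paper shows that Karmarkar's Phase I has no such guarantee. With his step length, it can fail for superpolynomially many iterations to remove one fifth of the initial residual, even though $R=n^2$.

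The closest lower bounds known to us are of two kinds. For Karmarkar's algorithm itself, Anstreicher [3] gave examples requiring order $\ln n$ iterations. Powell [10] reached order $n$, using a polygon that approximates a circle. For path-following methods, Allamigeon, Benchimol, Gaubert and Joswig [1] and Allamigeon, Gaubert and Vandame [2] proved exponential lower bounds. Like ours, their examples have very long coefficients. There, however, the gap decreases steadily, and the count is large because a doubly exponential reduction is requested. Here only a constant reduction is requested, on a problem that path-following methods solve in polynomially many iterations.

Our construction borrows three devices. It uses a hyperbolic version of the folding of Ben-Tal and Nemirovski [5], with doubly exponential coefficients as in [1]. It uses many tangents to a conic, as in [10]. It repeats constraints to weight them, as do Deza, Nematollahi and Terlaky [7]. The new feature is a feedback loop in which the discretization errors of the algorithm maintain the oscillation that causes them.

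Section 1 states the results and proves an upper bound for short steps. Section 2 describes the example. Section 3 locates the iterates under an induction hypothesis. Sections 4 and 5 show that the hypothesis persists. Section 6 discusses consequences and limitations.

## Section 1: The Phase I iteration

Suppose that the system

$$\text{(LP1)}\qquad Ax=b,\quad x\ge0,\quad x\in\mathbf R^n$$

is feasible. Phase I starts from $(x,\lambda)=(e,1)$ and uses the known optimal value $0$ of

$$\text{(LP2)}\qquad \min\ \lambda\quad\text{s.t.}\quad Ax+(b-Ae)\lambda=b,\quad x\ge0,\ \lambda\ge0 .$$

Thus $\lambda$ is the fraction of the initial residual that remains. Let $N=n+2$, and let $e$ denote a vector of ones of any dimension. One iteration of **NPA**, with step length $\alpha>0$, is as follows.

1. Set $D=\mathrm{diag}(x,1,\lambda)$.
2. Let $c_p$ be the orthogonal projection of $(0,\dots,0,\lambda)$ on $\{\xi:[A,-b,b-Ae]D\xi=0,\ e^T\xi=0\}$.
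3. Set $\xi=e/N-\alpha c_p/\big(\|c_p\|\sqrt{N(N-1)}\big)$.
4. Scale $D\xi$ to the form $(x^+,1,\lambda^+)$.

The step is *admissible* if $\xi>0$, which is always so for $\alpha<1$. We say that $\lambda$ *blocks* if the last component of $c_p$ is a largest component. If it is the only largest one, the step to the boundary gives a positive solution of (LP1). All arithmetic is exact.

**Theorem 1** Fix $0<\delta<1/2$. For every sufficiently large $n$ there is a rational system (LP1) with the following properties.

(a) It has a solution with $e\le x^*\le n^2e$, and $x^*_j=1$ for all but at most $\sqrt n$ indices.

(b) For every sequence of admissible steps with $n^{-1/2+\delta}\le\alpha_k\le n^{1/2-\delta}$, at each iterate $k\le2^{n^{\delta/13}}$ we have $\lambda>4/5$, and $\lambda$ does not block.

The steps may be chosen adaptively. The theorem covers the value $\alpha=1/4$ analyzed in [8] and [9]. It also covers Lustig's rule of moving a fixed fraction of the way to the boundary, provided $\alpha$ is capped at $n^{1/2-\delta}$.

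We first rewrite the iteration. Put

$$V=\ker[A,-b],\qquad y=(x,1)/\lambda\in e+V,\qquad Y=\mathrm{diag}(y).$$

Let $d$ be the orthogonal projection of $e$ on $Y^{-1}V$. Let $v=e-d$ and $\kappa=1+\|v\|^2$, so that $\|d\|^2=N-\kappa$. A solution of (LP1) gives a nonzero $\bar y\ge0$ in $V$. Then $d^TY^{-1}\bar y=e^TY^{-1}\bar y\ge\|Y^{-1}\bar y\|$, so $\|d\|\ge1$.

The next lemma is the familiar Newton form of the projective method; compare de Ghellinck and Vial [6].

**Lemma 1** The variable $\lambda$ blocks if and only if $d\ge0$, and it is the only blocking variable if $d>0$. An admissible step gives

$$y_j^+=y_j\frac{1-\tau v_j}{1-\tau},\qquad \frac1\tau=\frac{\sqrt{(N-1)\kappa(N-\kappa)}}{\alpha N}+\frac\kappa N, \tag{1}$$

where $\tau<1$ and $\tau v_j<1$ for all $j$.

**Proof** The null space of $[A,-b,b-Ae]D$ is spanned by $e$ and $Y^{-1}V\times\{0\}$. It is therefore the orthogonal sum of the latter space and the line through $(v,1)$. Since $e^T(v,1)=\kappa$, the vector $c_p$ is a positive multiple of $(v,1)-(\kappa/N)e$. This proves the statements on blocking.

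The last vector has squared norm $\kappa(N-\kappa)/N$. Substitution in step 3 shows that $\xi$ is a positive multiple of $e-\tau(v,1)$. ●

We will use (1) in the form

$$\frac1{y_j^+}=\frac{1-\tau}{y_j}\,(1+\tau v_j+E_j),\qquad E_j=\frac{\tau^2v_j^2}{1-\tau v_j}\ge0. \tag{2}$$

Without the errors $E_j$, the gradient of $\sum\ln y_j$ along $V$ would simply shrink by the factor $1-\tau$. This corresponds to the straight trajectories in Legendre coordinates of Bayer and Lagarias [4]. The next lemma measures the effect of the errors.

**Lemma 2** Let $\bar y\in V$ be nonnegative and nonzero. Put $\Phi=\sum_j\bar y_j/y_j$ and $\pi_j=\bar y_j/(y_j\Phi)$. Then

$$\Phi^+=(1-\tau)\Phi\Big(1+\sum_j\pi_jE_j\Big)\ \ge\ (1-\tau)\Phi\,\big(1+\|\pi^+-\pi\|_1^2\big).$$

**Proof** Since $v\perp Y^{-1}V$, we have $\sum\pi_jv_j=0$, and (2) gives the equality. Let $\Lambda=1+\sum\pi_jE_j$, so that $\pi_j^+=\pi_j/(\Lambda(1-\tau v_j))$. Summing over the support of $\bar y$ and using the Cauchy–Schwarz inequality,

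$$\Lambda=\sum_j\frac{\pi_j^2}{\pi_j^+}=1+\sum_j\frac{(\pi_j-\pi_j^+)^2}{\pi_j^+}\ge1+\|\pi^+-\pi\|_1^2 .\quad ●$$

For very short steps the errors are harmless. This shows that the exponent $-1/2$ in Theorem 1 cannot be lowered.

**Theorem 2** Suppose (LP1) has a solution with $R^{-1}e\le x^*\le Re$. With a fixed step length $\alpha\le1/(20\sqrt N)$, the variable $\lambda$ becomes the only blocking variable within $\lceil3\alpha^{-1}\sqrt N\ln(NR)\rceil$ iterations.

**Proof** Let $\kappa'=\min(\kappa,N-\kappa)$. Since $\|d\|\ge1$, we have $|v_j|\le2\sqrt{\kappa'}$. By (1), $\alpha/\sqrt N\le\tau\le\alpha\sqrt{3/\kappa'}$. Hence $\tau|v_j|$ and $\tau v_j^2$ are at most $1/4$, and $E_j\le\tau/3$.

Apply Lemma 2 with $\bar y=(x^*,1)$. Initially $\Phi\le NR$, and each step multiplies $\Phi$ by at most $1-2\alpha/(3\sqrt N)$. After the stated number of steps, $\sum1/y_j\le R\Phi<1$. Since $e-Y^{-1}e\in Y^{-1}V$, we get $\|v\|\le\|Y^{-1}e\|<1$. Thus $d>0$. ●

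## Section 2: The example

From now on $\delta$ is fixed and $n\to\infty$. All estimates are uniform over the iterates and the permitted steps. The symbol $\asymp$ means equality up to positive constant factors. Let

$$m=\lceil n^{\delta/13}\rceil,\qquad W=m^7\lfloor n/(5m^7)\rfloor,\qquad M=50\lceil n^{1/2-\delta/4}\rceil .$$

Then $W\sim n/5$ and $M^2=o(W)$. Let $I$ be the set of multiples of $1/M$ in $[0.58,0.62]$.

The independent variables are $z=(\sigma,g_0,h_0,g_1,\dots,g_m)$. Write $g=g_0$ and $h=h_0$, and define

$$T_i=2^{2^{m-i}},\qquad h_i=(g_{i-1}+h_{i-1}-g_i/T_i)/T_i\qquad(1\le i\le m).$$

We use the following affine forms $y_j(z)$.

| Form | Weight $w_j$ |
|---|---|
| $g$, $\quad s=1+\sigma/W-g$, $\quad u=g_m+h_m$ | $1$ |
| $h$ | $m^{-4}$ |
| $p_i=g_{i-1}-g_i/T_i$, $\quad q_i=h_{i-1}-g_i/T_i\quad(1\le i\le m)$ | $m^{-7}$ |
| $r_a=\sigma-2ag+a^2\quad(a\in I)$ | $1/W$ |

We call $p_i$ and $q_i$ the *slacks* of level $i$. List each form $Ww_j$ times, which gives at most $4W$ entries. Complete the list to length $n+1$ with new independent variables, called *idle*. Put a copy of $s$ last.

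The example works as follows. While some $r_a$ is small, $\sigma$ is bounded, and so are $g$ and $s$. Meanwhile $h$ grows, and this makes $g$ oscillate. Each oscillation carries the point $(g,\sigma)$ past many of the lines $r_a=0$, which are tangents of a parabola. By Lemma 2, the resulting errors keep some $r_a$ small.

### Local coordinates

For $|t|\le2^m$ put $t_0(t)=t$ and $t_i(t)=|t_{i-1}(t)|-2^{m-i}$. Define the *scales*

$$S_g=S_s=1,\quad S_u=2^t,\quad S_h=4^t,\quad S_{p_i}=2^{t-t_{i-1}(t)},\quad S_{q_i}=2^{t+t_{i-1}(t)} .$$

A bounded change in $t$ changes each scale by a bounded factor.

Fix an odd integer $\nu$ with $|\nu|<2^m$, and put $\nu_i=t_i(\nu)$. Then $\nu_i$ is odd for $i<m$, and $\nu_m=0$. Let

$$\epsilon_i=4^{-|\nu_{i-1}|}\le\tfrac14,\qquad \bar g_i=2^{\nu_i-\nu}g_i,\qquad \bar h_i=2^{-\nu_i-\nu}h_i .$$

If $\nu_{i-1}>0$, set

$$(X,Z,P_i,Q_i)=\big(\bar g_{i-1},\ \bar h_{i-1},\ p_i/S_{p_i}(\nu),\ q_i/S_{q_i}(\nu)\big).$$

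If $\nu_{i-1}<0$, exchange $X$ with $Z$ and $P_i$ with $Q_i$. In both cases substitution gives

$$\bar g_i=X-P_i,\qquad \bar h_i=Z+\epsilon_iP_i,\qquad Q_i=Z-\epsilon_i\bar g_i. \tag{3}$$

Regard $\bar g_i$ as the successor of $X$, and $\bar h_i$ as the successor of $Z$. This defines two *strands*, $G_0,\dots,G_m$ and $H_0,\dots,H_m$, starting from $G_0=g$ and $H_0=4^{-\nu}h$. We say that $P_i$ lies on the strand of $X$, and $Q_i$ on the strand of $Z$.

The quantities $(\sigma,G_0,H_0,P_1,\dots,P_m)$ are linear coordinates for $z$, called *chart* $\nu$. By (3),

$$U:=2^{-\nu}u=G_0+H_0-\sum_i(1-\epsilon_i)P_i. \tag{4}$$

By induction, $\bar g_i$ belongs to $G$ exactly when $t_i$ has slope $+1$ at $\nu$. Also $p_i$ lies on the strand of $\bar g_{i-1}$, and $q_i$ on that of $\bar h_{i-1}$. Hence *a slack lies on $G$ exactly when its scale is constant near $\nu$*.

For $g,h>0$ put

$$\theta=\log_4(h/g),\qquad F(g,h)=\min_{\nu\text{ odd}}\,(2^\nu g+2^{-\nu}h).$$

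The minimum is attained at an odd integer nearest to $\theta$.

**Lemma 3** If all slacks are nonnegative, then $u\le2^\nu g+2^{-\nu}h$ for every odd $\nu$ with $|\nu|<2^m$. Given $g,h>0$ with $|\theta|<2^m$, one can choose $g_1,\dots,g_m$ so that all slacks are nonnegative and $u=F(g,h)$.

**Proof** The first statement follows from (4). For the second, take $\nu$ nearest to $\theta$ and set every $P_i=0$. The strands are then constant, with ratio in $[1/4,4]$. So $Q_i\ge0$ by (3). ●

We call this choice the *tight point* over $(g,h)$.

### The starting point and the system

Define $z^0$ in chart $1$ by

$$G_0=H_0=\frac35,\qquad P_i=\frac{m^{-7}U}{1-\epsilon_i},\qquad U=\frac{6/5}{1+m^{-6}},\qquad \sigma=\frac9{25}+\frac1W .$$

These values agree with (4). Set the idle variables to $1$. At $z^0$ we have $Q_i\ge9/20-o(1)$, $s^0=2/5+\sigma/W$ and $r_a=1/W+(a-3/5)^2$. So every form is positive.

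Divide each of the $n+1$ listed forms by its starting value. The image of the resulting affine map is $e+V$ for a rational subspace $V$. Let $[A,-b]$ be a rational matrix of full row rank with kernel $V$. This is the system of Theorem 1.

A dot will denote the change of a form along a direction $\dot z$. Take $\dot z$ equal to $z^0$, idle variables included, except that $\dot\sigma=\sigma^0+W$. Then $\dot y_j=y_j(z^0)$ for all forms other than the $r_a$, while $\dot r_a=r_a(z^0)+W-a^2$. The corresponding vector of $V$ is $(x^*,1)$ with $1\le x_j^*\le1+W^2$. Only $|I|\le\sqrt n$ of its entries differ from $1$. This proves Theorem 1(a).

Rescaling the coordinates of both $y$ and $V$ does not change $Y^{-1}V$. We may therefore write $y_j=y_j(z)$ from now on, with $\lambda=s^0/s$. Idle variables have $d_j=1$ and $v_j=0$, and copies of a form share the same $d_j$. In what follows, $j$ ranges over the distinct forms in the table. Orthogonality gives

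$$\sum_jw_jv_j\frac{\dot y_j}{y_j}=0\quad\text{for every }\dot z, \tag{5}$$

$$\sum_jw_j(d_j^2+v_j^2)=\sum_jw_j\le4. \tag{6}$$

## Section 3: Locating the iterates

We maintain multipliers $\omega_j\ge0$ such that

$$\sum_jw_j\frac{\dot y_j}{y_j}=\sum_j\omega_j\dot y_j\quad\text{for every }\dot z. \tag{7}$$

By (2) and (5), this identity is preserved by the update

$$\omega_j^+=(1-\tau)(\omega_j+w_jE_j/y_j). \tag{8}$$

At $z^0$, equation (4) shows that the terms of $u$ and the $P_i$ on the left of (7) add up to $(\dot g+\dot h/4)/U$. Also $\dot s=(\dot r_{3/5}+\frac65\dot g)/W-\dot g$. So (7) holds initially with the following values.

- For $s$, $u$ and the slacks $P_i$, take $\omega_j=0$.
- For the slacks $Q_i$ and the $r_a$, take $\omega_j=w_j/y_j$, and add $1/(Ws)$ for $r_{3/5}$.
- Take $\omega_h=m^{-4}/h+1/(4U)=5/24+o(1)$.
- Take $\omega_g=1/U+1/g-1/s+6/(5Ws)$, which is positive and $O(m^{-6})$.

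Define the *time* $t$ of an iterate by $\omega_h=4^{-t}$. Let $J$ consist of $g,s,u$ and the slacks. For $j\in J$ we need a slightly modified scale

$$\tilde S_j(t)=S_j(0)\,4^{\,t-\int_0^t\chi_j}.$$

Take $\chi_g=\chi_s=1$ and $\chi_u=1/2$, so that these three scales are unchanged.

For a slack $j$ of level $i$, let $L_i=2^{m-i+1}$. The function $t_{i-1}$ is part of a triangular wave of period $4L_i$ with corners in $L_i\mathbf Z$. Let $f_j$ be the periodic indicator of the half period on which $S_j$ is constant. Then $S_j(t)=S_j(0)4^{t-\int_0^tf_j}$. Put

$$\chi_j(t)=(1-c_i)f_j(t)+\tfrac14\,4^{-\mathrm{dist}(t,L_i\mathbf Z)}, \tag{9}$$

where $c_i$ is chosen so that $\chi_j$ and $f_j$ have the same mean. The last term has integral less than $3/2$ over a period. Hence $0<c_i\le3/8$ and $1/8\le\tilde S_j/S_j\le8$.

Finally, take $\Phi$ and $\pi$ from Lemma 2 for the direction that increases only $\sigma$, by $1$. Counting the $W$ copies of $s$,

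$$\Phi=\frac1s+\sum_{a\in I}\frac1{r_a}.$$

Call an iterate *good* if it satisfies the following four conditions.

- **(G1)** $0\le t\le2^{m-1}$.
- **(G2)** $\omega_j\tilde S_j(t)\le m^{-2}$ for all $j\in J$.
- **(G3)** $1/2\le g\le2/3$ and $1/6\le4^{-t}h\le1$.
- **(G4)** $\Phi\ge24M^2$.

The starting point is good, with $1<t<2$ and $\Phi\ge W$. At a good iterate $|\theta-t|\le1$. We always use the chart of an odd $\nu$ nearest to $\theta$, so $|\nu-t|\le2$.

Positivity of the $r_a$ and (G3) give $\sigma>0$, and so $s\ge1/3$. By (G4), some $r_a$ is less than $1$. Therefore $\sigma<2$, and

$$s=1-g+O(1/W). \tag{10}$$

A *test point* is a point $z'$ with $\sigma'=\sigma$, with $g'/g$ and $h'/h$ in $[1/4,4]$, and with $u'$ and all slacks nonnegative. The iterate itself is one. By (4), a test point has $\sum P_i'=O(1)$. Then (3) gives $|y_j'|=O(S_j(t))$ for $j\in J$, and (G2) gives

$$\sum_{j\in J}\omega_j|y_j'-y_j|=O(1/m). \tag{11}$$

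We locate the iterate by applying (7) to directions $z'-z$.

**Lemma 4** At a good iterate, $\sum_iP_i=O(m^{-6})$ and $u\asymp2^t$. Every slack satisfies $S_j(t)/y_j=O(m^7)$.

**Proof** Let $\Sigma=\sum P_i$, and let $z'$ be the tight point over $(g,h)$. By (4), the left side of (7) is at least $3\Sigma/(4U)-2m^{-6}$, where $U=O(1)$. Each chart quantity changes by $O(\Sigma)$, so the right side is $O(\Sigma/m)$ by (G2). Hence $\Sigma=O(m^{-6})$, and $U\asymp1$.

Next take $G_0'=H_0'=g$ and $P_i'=g/2$, with the other $P_l'$ equal to zero. Both strands stay in $[g/2,9g/8]$, so every $Q_l'\ge7g/32$. This is a test point, and both slacks of level $i$ have $y_j'\asymp S_j(t)$. Each term on the left of (7) is at least $-w_j$, and the right side is $O(1)$. Thus $m^{-7}y_j'/y_j=O(1)$. ●

**Lemma 5** At a good iterate, $0.54\le g\le0.65$ and $0.19\le4^{-t}h\le0.81$. Suppose also that $\Phi\le CM^2$ for a fixed $C$. Then $g>0.62$ if $\theta-\nu\in[-\frac34,-\frac12]$, and $g<0.58$ if $\theta-\nu\in[\frac12,\frac34]$.

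**Proof** Define

$$\Gamma=\sum_{a\in I}2a\Big(\omega_{r_a}-\frac1{Wr_a}\Big),\qquad \eta=\frac gs-1-g\Gamma,\qquad \zeta=4^{-t}h .$$

For the direction to a test point, (7) and (11) give

$$\frac{\dot u}u+m^{-7}\sum_{\text{slacks}}\frac{\dot y_j}{y_j}=\eta\,\frac{\dot g}g+\zeta\,\frac{\dot h}h+O(1/m).$$

Doubling $h$ and all the $g_i$ shows that $\eta+\zeta=1+O(1/m)$. Taking the tight point over $(g',h')$, and using $u\le F(g,h)$, gives

$$\frac{F(g',h')}{F(g,h)}-1\le\eta\Big(\frac{g'}g-1\Big)+\zeta\Big(\frac{h'}h-1\Big)+O(1/m). \tag{12}$$

On the piece of $F$ belonging to $\nu$, we have $\partial\ln F/\partial\ln g=1/(1+4^{\theta-\nu})\in[1/5,4/5]$. The derivative with respect to $\ln h$ is one minus this. Multiplying either $g$ or $h$ by $1+m^{-1/2}$ in (12) therefore gives $\eta,\zeta\ge1/5-o(1)$. Both are then at most $4/5+o(1)$, which proves the bounds on $4^{-t}h$.

By (10),

$$\frac g{1-g}=1+\eta+g\Gamma+o(1). \tag{13}$$

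Applying (7) to the direction that changes only $\sigma$ gives

$$\sum_{a\in I}\Big(\omega_{r_a}-\frac1{Wr_a}\Big)=O(1/W). \tag{14}$$

Suppose $g\le a_0=0.58$. Then $r_a>r_a-r_{a_0}\ge(a-a_0)^2$ for all $a\in I$. Since $\omega\ge0$, (14) yields

$$\Gamma\ge-\frac2W\sum_{a>a_0}\frac1{a-a_0}-O(1/W)\ge-O(M^2/W)=-o(1).$$

By (13), $g\ge6/11-o(1)$. Symmetrically, $g\ge0.62$ implies $\Gamma\le o(1)$, and hence $g\le9/14+o(1)$. This proves the bounds on $g$.

If $\Phi\le CM^2$, then (14) and $\omega\ge0$ give $\Gamma=O(M^2/W)=o(1)$. If $|\theta-\nu|\le3/4$, then $F$ is linear near $(g,h)$. Taking $g'=(1\pm m^{-1/2})g$ and $h'=h$ in (12) gives $\eta=1/(1+4^{\theta-\nu})+o(1)$. On the two stated intervals, (13) now yields $g\ge5/8-o(1)$ and $g\le4/7+o(1)$, respectively. ●

**Lemma 6** At a good iterate, $\lambda$ does not block. Every permitted step has $\tau=O(m^{-13})$ and $1/\tau=O(n^{1-\delta})$. For $j\in J\cup\{h\}$ it has $\tau|v_j|=o(1)$ and $y_j^+/y_j=1+o(1)$.

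**Proof** Let $\dot z$ be the direction with $\dot y_j=y_jd_j$. Choose $a$ with $r_a<1$. By (6), $|\dot r_a|\le2\sqrt W$ and $|\dot g|\le2$. Hence

$$\dot g+\dot s=\dot\sigma/W=O(W^{-1/2}). \tag{15}$$

So one of $d_g,d_s$ is at most $o(1)$, which gives $\kappa\ge W/2$. The idle variables give $N-\kappa\ge n/5$. By (1), $\tau\asymp\alpha/\sqrt n$. This proves the bounds on $\tau$. The last assertion follows because (6) gives $|v_j|\le2m^{7/2}$ for the forms concerned.

Suppose that $d\ge0$. Then $\dot g=O(W^{-1/2})$ by (15), and $\dot h=O(m^24^t)$ by (6). The slacks are linear forms and are nonnegative at $\dot z$. Apply the first part of Lemma 3 to $\dot z$, with an odd $\nu'$ such that $2^{\nu'-t}\asymp W^{1/4}$. By (G1), this $\nu'$ is in the allowed range. We obtain

$$d_u=\dot u/u=O(m^2W^{-1/4})=o(1).$$

Now let $z'$ be the tight point over $(g,h/2)$. By (5), (7), (11) and (G3),

$$\sum_jw_jd_j\Big(\frac{y_j'}{y_j}-1\Big)=\sum_j\omega_j(y_j'-y_j)\le-\frac1{12}+o(1).$$

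Only $u$, $h$ and the slacks contribute on the left. By (6), that side is at least

$$-d_u-m^{-4}d_h-m^{-7}\sum_{\text{slacks}}d_j=-o(1).$$

This is a contradiction, so $\lambda$ does not block. ●

## Section 4: The errors of the discrete steps

Condition (G2) must survive for $2^m$ steps. On strand $G$ the scales are constant, so the factor $1-\tau$ in (8) damps old errors. On strand $H$ the growth of the scales cancels this damping. The next lemma shows that the errors there are small compared with the error in $h$ itself, except near certain times.

For a slack $j$ of level $i$ on strand $H$, put $\beta_j=\max_{l\le i}\epsilon_l$. For every other $j\in J$, put $\beta_j=1$.

**Lemma 7** At a good iterate, every $j\in J$ satisfies

$$w_jv_j^2\,S_j(t)/y_j=O(m^{-7}v_h^2+m^{10}\beta_j).$$

**Proof** By (6), (10) and Lemma 4, the left side is always $O(m^7)$. So we need only treat a slack of level $i$ on $H$ with $\beta=\beta_j\le1/16$. The strands are constant up to $o(1)$, and $H_0/G_0\in[1/4,4]$. By (3), $Q_l\asymp1$ for all $l\le i$.

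Let $\mu_P$ be the largest $|v_{P_l}|$ over the slacks $P_l$ on $H$ with $l\le i$. Define $\mu_Q$ likewise. An empty maximum is $0$.

Let $\hat z=z-\dot z$, with $\dot z$ as in Lemma 6. At $\hat z$ each linear form has the value $y_jv_j$, and these values obey (3). Mark the chart quantities of $\hat z$ with hats. We have $\sum_l|\hat P_l|\le2m^{7/2}\sum_lP_l=o(1)$, so all $\hat G_l$ are $O(1)$. If $Q_l$ lies on $H$ and $l\le i$, then

$$Q_lv_{Q_l}=\hat H_{l-1}-\epsilon_l\hat G_l,\qquad \hat H_{l-1}=H_0v_h+O(m^{-6}\mu_P+\beta).$$

Consequently

$$\mu_Q=O(|v_h|+m^{-6}\mu_P+\beta). \tag{16}$$

Next let $P_l$ lie on $H$, with $l\le i$. Consider the direction with $\dot H_0=\dot P_l=1$ and all other chart coordinates fixed. For $k<l$ it has $(\dot G_k,\dot H_k)=(0,1)$, and for $k\ge l$ it has $(\dot G_k,\dot H_k)=(\epsilon_l,0)$. Thus $\dot Q_k=1$ if $k<l$ and $Q_k$ lies on $H$. All other $|\dot Q_k|$, and also $|\dot U|$, are at most $\beta$.

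By (6) and Lemma 4, $m^{-7}|v_{Q_k}|/Q_k=O(m^{7/2})$ for every $k$. Equation (5) for this direction therefore gives

$$m^{-7}|v_{P_l}|/P_l=O(m^{-4}|v_h|+m^{-6}\mu_Q+m^{9/2}\beta). \tag{17}$$

Since $m^7P_l=O(m)$, we get $\mu_P=O(m^{-3}|v_h|+m^{-5}\mu_Q+m^{11/2}\beta)$. Substitution in (16) yields $\mu_Q=O(|v_h|+\beta)$. This proves the lemma if our slack is $Q_i$. If it is $P_i$, then (17) gives

$$m^{-7}\frac{v_{P_i}^2}{P_i}=m^7P_i\Big(\frac{m^{-7}v_{P_i}}{P_i}\Big)^2=O(m)\cdot O(m^{-8}v_h^2+m^9\beta^2),$$

as required. ●

**Lemma 8** A step from a good iterate has $t^+-t=(1+o(1))\tau/\ln4$. If $t\le2^{m-1}-1$, the new iterate satisfies (G1), (G2) and (G3).

**Proof** By (6), (8), (G3) and Lemma 6,

$$\omega_h^+=(1-\tau)(1+\gamma)\omega_h,\qquad \gamma=\frac{m^{-4}E_h}{\omega_hh}\asymp m^{-4}\tau^2v_h^2=O(\tau^2).$$

This gives the formula for $t^+-t$, and (G1). Condition (G3) follows from Lemmas 5 and 6.

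We claim that $\chi_j\ge c\beta_j$ on $[t,t^+]$ for an absolute constant $c>0$. This is clear for $g,s,u$. Let $j$ be a slack of level $i$, and note that the whole interval lies within distance $3$ of $\nu$.

- If $j$ lies on $G$, then $f_j(\nu)=1$. At each point of the interval, either $f_j=1$ or a point of $L_i\mathbf Z$ is within distance $3$. The claim follows from (9).
- If $j$ lies on $H$, observe that $\nu_{l-1}\equiv\pm\nu\pmod{L_i}$ for $l\le i$. Hence $\beta_j\le4^{-\mathrm{dist}(\nu,L_i\mathbf Z)}$, and (9) again applies.

By Lemmas 6 and 7,

$$w_jE_j\tilde S_j(t)/y_j=O(m^{-3}\gamma+m^{10}\tau^2\beta_j)=O(m^{-3})(\gamma+\tau\beta_j).$$

Since $(1-\tau)4^{t^+-t}=1/(1+\gamma)$, the update (8) gives

$$\omega_j^+\tilde S_j(t^+)=\frac{(\omega_j+w_jE_j/y_j)\,\tilde S_j(t)}{(1+\gamma)\,4^{\int_t^{t^+}\chi_j}}\le m^{-2}\,\frac{1+O(1/m)(\gamma+\tau\beta_j)}{(1+\gamma)(1+c\tau\beta_j/2)}\le m^{-2}.$$

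This is (G2). ●

## Section 5: Proof of the lower bound

It remains to maintain (G4). We show that $\Phi$ cannot stay of order $M^2$ through one oscillation of $g$.

**Lemma 9** Fix $C$. For large $n$, there is no run of consecutive good iterates, all with $\Phi\le CM^2$, along which $t$ increases by $6$ or more.

**Proof** Suppose there is such a run. Shorten it so that $t$ increases by between $6$ and $7$. By Lemmas 6 and 8, $\sum\tau_k=O(1)$, and the run has $O(n^{1-\delta})$ steps.

Put $\Delta_k=\|\pi^{k+1}-\pi^k\|_1\le2$, so that $\ln(1+\Delta_k^2)\ge\Delta_k^2/3$. Throughout the run $24M^2\le\Phi\le CM^2$. Lemma 2 and then the Cauchy–Schwarz inequality give

$$\sum_k\Delta_k^2=O(1),\qquad \sum_k\Delta_k=O(n^{1/2-\delta/2})=o(M). \tag{18}$$

Along the run, $\theta$ increases by at least $4$ in total and changes by $o(1)$ per step. So, for some odd $\nu$, it visits $[\nu-\frac34,\nu-\frac12]$ and later $[\nu+\frac12,\nu+\frac34]$. By Lemma 5, $g$ passes from above $0.62$ to below $0.58$. It also changes by $o(1)$ per step. Hence there is a subrun on which $g$ stays in $[0.58,0.62]$ and falls by at least $0.02$ in total.

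At an iterate of this subrun, some $a^*\in I$ is within $1/(2M)$ of $g$. If $|a-g|\ge1/M$, then

$$r_a>r_a-r_{a^*}=(a-g)^2-(a^*-g)^2\ge\tfrac34(a-g)^2 .$$

These $r_a$, together with $s$, contribute at most

$$\tfrac83M^2\sum_{l\ge1}l^{-2}+3\le6M^2\le\Phi/4$$

to $\Phi$. So $\pi$ puts mass at least $3/4$ on the $r_a$ with $|a-g|<1/M$. If two iterates of the subrun have values of $g$ at least $2/M$ apart, their vectors $\pi$ are therefore at $\ell_1$ distance at least $1$.

By (18), only $O(1)$ steps of the subrun change $g$ by $2/M$ or more. Together these steps change it by $o(1)$.

Cut the subrun into consecutive pieces, ending each piece as soon as $g$ is at least $2/M$ below its value at the start of that piece. Let $K$ be the number of completed pieces. Apart from the large steps just counted, each piece lowers $g$ by at most $4/M$. Thus $0.02\le4(K+1)/M+o(1)$, and $K\ge M/300$.

Each completed piece contributes at least $1$ to $\sum\Delta_k$, by the triangle inequality. This contradicts (18). ●

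**Proof of Theorem 1** Part (a) was proved in Section 2. We show that iterates $0,\dots,2^m$ are good.

Suppose that $k\le2^m$ is the first index for which this fails. Before it, $t$ increases by $o(1)$ per step, so $t\le2+o(2^m)$. By Lemma 8, iterate $k$ satisfies (G1)–(G3). Hence $\Phi^k<24M^2$.

Let $C=24\cdot4^8$. Since $\Phi^0\ge W>CM^2$, there is a last $l<k$ with $\Phi^l>CM^2$. Lemma 2 gives $\prod_{l\le i<k}(1-\tau_i)<4^{-8}$. By Lemma 8, $t$ increases by at least $8-o(1)$ between iterates $l$ and $k$. The iterates $l+1,\dots,k-1$ then form a run forbidden by Lemma 9.

So all iterates up to $2^m\ge2^{n^{\delta/13}}$ are good. At each of them $\lambda$ does not block, by Lemma 6. By (10) and Lemma 5,

$$\lambda=\frac{s^0}s\ge\frac{0.4}{0.46+o(1)}>\frac45 .\quad ●$$

## Section 6: Conclusions

With steps of a small constant times $n^{-1/2}$, Lustig's expectation is correct in a strong form: Phase I ends in $O(n\ln(nR))$ iterations. With steps in the range of Theorem 1, which includes Karmarkar's own, no bound polynomial in $n$ and $R$ holds.

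The example also limits the convergence estimate for **NPA** in [9, Lemma 3]. That estimate has a factor $\exp(q)$, which enters as a bound on the components of the iterates. In our instance of (LP2) the starting point is $e$, and an optimal solution has no component above $n^2$. Hence $q$ cannot be replaced by any polynomial in $n$ and the largest component of an optimal solution.

The failure to block persists on a bounded region. Normalize $(x,1,\lambda)$ to have sum $1$. This turns (LP2) into a problem in Karmarkar's canonical form, with the same projected directions and the same blocking variables. The normalized objective decreases as his theorem requires, but $\lambda$ still does not block.

The example uses repeated and idle variables, and coefficients with about $2^m$ bits. It says nothing against iteration bounds that are polynomial in the bit length. Theorem 1 also does not cover uncapped ratio-test steps or an uncapped line search, because the proof needs $\tau$ to be small. We have not tried to optimize the exponent $\delta/13$.
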